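# Low Rank and Learning with Missing Data: A Quasi-Polynomial Algorithm without Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

When data lie in a low-dimensional subspace, a few entries of an example can determine all the others. One would then like to predict from incomplete examples as accurately as the best linear predictor does from complete ones. For arbitrary patterns of missing entries, the known guarantee takes time exponential in an inverse regularity parameter, which can be arbitrarily large even at rank two. We remove the regularity assumption. For data of rank $r$ in $\mathbb R^d$, we give an agnostic learner that runs in time $d^{O(r^3\log d)}\mathrm{poly}(1/\varepsilon)$ for convex Lipschitz losses, and in time $(d^r/\varepsilon)^{O(r^2\log d)}$ for the zero-one loss. The missing entries may depend on the features and the label in any way. We then show that statistical query algorithms need $d^{\Omega(r)}$ resources, and $d^{\Omega(\sqrt{\log d})}$ already at rank two. The same instances are hard for all algorithms unless noisy parities can be learned much faster than is known.

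## 1 Introduction

Ratings, medical records and sensor logs are rarely complete, and their gaps are rarely accidental. Users rate what they like, and physicians order the tests they expect to matter. Such data are also redundant, which is commonly modeled by placing the complete feature vectors in an unknown subspace $E\subseteq\mathbb R^d$ of dimension $r\ll d$. A natural goal is to learn from incomplete examples, and to predict on incomplete examples, with the accuracy of the best linear predictor that sees everything.

The usual approach is to complete the data first. This works when entries are revealed at random and the subspace is incoherent (Candès and Recht, 2009), and it has been combined with supervised learning by Goldberg *et al.* (2010) and Agarwal *et al.* (2019), among others. For arbitrary patterns, however, low-rank completion is computationally hard even at constant rank (Peeters, 1996; Hardt *et al.*, 2014).

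Hazan *et al.* (2015) showed that completion can be bypassed. They assume that the distribution is *$\lambda$-regular*, meaning that restricting a vector of $E$ to the observed coordinates keeps at least a $\lambda$ fraction of its norm. For convex Lipschitz losses, their kernel method comes within $\varepsilon$ of the best linear predictor on complete data. Its cost is $d^{\gamma}$, where $\gamma$ is polynomial in $1/\lambda$ and logarithmic in $1/\varepsilon$. This is the closest earlier result, and the strongest that we know for arbitrary patterns and labels.

The bound depends on conditioning and draws no benefit from a small rank. To see the difference, take two unknown sets of coordinates $\mathcal P$ and $\mathcal N$, and suppose that every example is a row of

$$
\begin{bmatrix}x^+\\ x^-\end{bmatrix}=
\begin{bmatrix}1&+1&0_{\mathcal P}&1_{\mathcal N}&0&\cdots&0\\ 1&-1&1_{\mathcal P}&0_{\mathcal N}&0&\cdots&0\end{bmatrix}. \tag{1}
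$$

Each example shows its first entry and some of its zeros, at least one of which rules out the other row. The rank is two and every example determines its completion. Yet the observed values are the same for both rows, and $\lambda$ can be of order $d^{-1/2}$, or smaller still if coordinates are rescaled. This leaves open whether low rank alone makes the problem tractable. To our knowledge, no bound subexponential in $d$ was available without regularity, even for $r=2$.

We answer this question with an algorithm that takes quasi-polynomial time whenever $r$ is polylogarithmic in $d$. It needs no bound on conditioning, margin or coherence, and it also handles the zero-one loss. If a fraction $\eta$ of the examples do not determine their completion, the error grows by at most $\eta$. We complement it with two lower bounds. Provided that noisy parities are as hard as they are believed to be, quasi-polynomial time is possible exactly when the rank is polylogarithmic, and polynomial time is impossible even at rank two.

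Our main technical contribution is an exact reconstruction theorem. From unlabeled data we build a tree of partitions of the examples, with explicit feature maps of dimension $O(r^2\log d)$ on the cells. For one of these partitions, the complete example is a linear function of the features on every cell. The subspace $E$ is never recovered. The construction is a linear-algebraic version of the halving argument of Aho *et al.* (1983) and Yannakakis (1991) in communication complexity, with dimensions of spaces of relations in place of numbers of rectangles. We search the tree by dynamic programming, as Mehta and Raghavan (2002) do for decision trees.

Section 2 defines the model. Section 3 proves the reconstruction theorem and the learning guarantee. Section 4 proves the lower bounds, and Section 5 describes the gaps that remain.

## 2 Preliminaries

Throughout, $d\ge2$, $1\le r\le d$ and $0<\varepsilon\le 1/2$. For $S\subseteq[d]$, let $\mathbb R^S$ be the space of vectors in $\mathbb R^d$ supported in $S$, and let $x_S$ be the projection of $x$ onto it. We write $\|\cdot\|$ for the Euclidean norm and $e_i$ for the standard basis vectors. Let $\mathcal B$ be the family of subsets of $[d]$ of size at most $r$, listed in a fixed order, and put $N=|\mathcal B|\le(d+1)^r$. Running times omit a factor polynomial in the bit length of the input numbers.

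### 2.1 Learning with missing data

An example $(x,o,y)$ is drawn from an unknown distribution. Here $x\in\mathbb R^d$ is the feature vector, $o\subseteq[d]$ is the *pattern* of observed coordinates, and $y$ is the label. No independence among the three is assumed. The learner sees the observation $\tilde x=(o,x_o)$ and the label, and returns a real-valued function $h$ of $\tilde x$. We compare

$$
R(h)=\mathbb E\,\ell(h(\tilde x),y)\qquad\text{with}\qquad R_{\rm full}(w)=\mathbb E\,\ell(\langle w,x\rangle,y). \tag{2}
$$

We consider two kinds of loss.

- The *zero-one loss* is $\ell(t,y)=\mathbf 1[\operatorname{sign}t\ne y]$, where $\operatorname{sign}0=1$.
- A *convex loss* is $\ell(t,y)=\ell_0(\operatorname{clip}t,y)$. Here clip truncates to $[-1,1]$, and $\ell_0(\cdot,y):[-1,1]\to[0,1]$ is convex, 1-Lipschitz and efficiently computable.

After scaling, the second kind includes the squared, absolute and logistic losses, and the hinge loss $\ell_0(t,y)=(1-yt)/2$.

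### 2.2 Regularity and certificates

Let $E$ be the linear span of the support of $x$. We call $\dim E$ the *rank* of the distribution. The distribution is $\lambda$-regular if, almost surely, $\|x\|\le1$ and $\|v_o\|\ge\lambda\|v\|$ for all $v\in E$. Up to normalization, this is the condition of Hazan *et al.* (2015). Our lower bounds satisfy it. Our algorithm needs only the following algebraic notion.

**Definition 1** (Certificate)**.** *A set $B\in\mathcal B$ is a* certificate *for $W\subseteq\mathbb R^d$ if for every $w\in W$ there is $c\in\mathbb R^B$ with $c-w\in E^\perp$. A pattern* reveals *$W$ if it contains a certificate for $W$. For a single vector $w$, we write*

$$
\eta(w)=\Pr[\,o\text{ does not reveal }\{w\}\,]. \tag{3}
$$

Thus a pattern reveals $w$ when $\langle w,x\rangle$ is a linear function of at most $r$ observed entries. The learner knows neither the certificates nor their coefficients.

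**Lemma 1.** *If $\dim E\le r$ and $v\mapsto v_o$ is injective on $E$, then $o$ reveals $\mathbb R^d$.*

*Proof.* The functionals $v\mapsto v_i$, $i\in o$, span the dual of $E$. At most $r$ of them form a basis of it, and every functional $v\mapsto\langle w,v\rangle$ on $E$ is a combination of those. □

## 3 Low-rank bounds without regularity

We first show how to reconstruct $\langle w,x\rangle$ exactly from a small number of guesses. We then use labels to choose among the guesses. No assumption on the distribution is made until Corollary 1.

### 3.1 Exact reconstruction

#### Probability of being spanned

Draw $m$ unlabeled observations, which we call *landmarks*. Their complete vectors lie in $E$ almost surely, and we assume this from now on. For each $S\subseteq[d]$ with $|S|\le3r$, let $Z_S$ be the span of the vectors $x_S$ over the landmarks whose pattern contains $S$. Let $K_S$ be the orthogonal complement of $Z_S$ in $\mathbb R^S$. It consists of the linear relations on $S$ that no landmark observing $S$ refutes. Directly from the definition,

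$$
K_S\subseteq K_{S'}\ \text{ for } S\subseteq S',\qquad\qquad \mathbb R^S\cap E^\perp\subseteq K_S. \tag{4}
$$

The second inclusion can be strict for every $m$, because the examples that observe $S$ may be atypical or may not exist.

Call an observation *spanned* if $x_S\in Z_S$ for every $S\subseteq o$ with $|S|\le3r$. The learner can check this. A spanned observation satisfies

$$
\langle v,x\rangle=0\qquad\text{for all } S\subseteq o \text{ with } |S|\le 3r\text{ and all } v\in K_S. \tag{5}
$$

**Lemma 2.** *The probability, over the landmarks and a fresh observation, that the latter is not spanned is at most $3r(d+1)^{3r}/(m+1)$.*

*Proof.* We use the standard leave-one-out argument. Fix $S$ and consider all $m+1$ observations. Call one exceptional if it observes $S$ and its $x_S$ lies outside the span of the other vectors $x_S$ that are fully observed. The exceptional vectors are linearly independent, so there are at most $|S|$ of them. By symmetry, the fresh observation is exceptional with probability at most $|S|/(m+1)$. Now sum over $S$. □

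#### Halving the unresolved relations

For $|T|\le2r$ and $B\in\mathcal B$, put $K_{T,B}=K_{T\cup B}\cap\mathbb R^T$. For families $A,Q\subseteq\mathcal B$, define

$$
I_T(A)=\bigcap_{a\in A}K_{T,a},\qquad J_T(Q)=\sum_{b\in Q}K_{T,b}, \tag{6}
$$

with $I_T(\emptyset)=\mathbb R^T$ and $J_T(\emptyset)=\{0\}$.

The family $A$ will hold guessed certificates, and $Q$ will hold sets known to be observed. Two formulas that are both consistent with the guesses will differ by an element of $I_T(A)$. Elements of $J_T(Q)$ vanish on the spanned examples that observe $T$ and all members of $Q$. We therefore want $I_T(A)\subseteq J_T(Q)$ for every $T$. This holds exactly when the nonnegative integer

$$
\Phi(A,Q)=\sum_{|T|\le2r}\Big[\dim I_T(A)-\dim\big(I_T(A)\cap J_T(Q)\big)\Big] \tag{7}
$$

is zero.

**Lemma 3.** *For all $A,Q\subseteq\mathcal B$ and $B\in\mathcal B$,*

$$
\Phi(A\cup\{B\},Q)+\Phi(A,Q\cup\{B\})\le\Phi(A,Q). \tag{8}
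$$

*Proof.* Fix $T$ and write $I=I_T(A)$, $J=J_T(Q)$ and $K=K_{T,B}$. The contribution of $T$ to the left side is

$$
\dim(I\cap K)-\dim(I\cap K\cap J)+\dim I-\dim\big(I\cap(J+K)\big).
$$

The space $I\cap(J+K)$ contains $(I\cap J)+(I\cap K)$, whose dimension is $\dim(I\cap J)+\dim(I\cap K)-\dim(I\cap J\cap K)$. Hence the contribution is at most $\dim I-\dim(I\cap J)$. □

We now define a tree. Each node is a triple $(A,Q,Y)$, where $Y$ is a set of spanned observations whose patterns contain every member of $Q$. At the root, $A=Q=\emptyset$ and $Y$ is the set of all spanned observations. A node is *terminal* if $\Phi(A,Q)=0$.

At any other node, call $B\in\mathcal B$ a *guessing set* if $\Phi(A\cup\{B\},Q)\le\Phi(A,Q)/2$, and a *splitting set* otherwise. The node has one child for each $B$.

- For a guessing set $B$, the child is $(A\cup\{B\},Q,Y)$.
- For a splitting set $B$, the child is $(A,Q\cup\{B\},Y_B)$. Here $Y_B$ consists of the observations in $Y$ for which $B$ is the first splitting set contained in $o$.

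By Lemma 3, $\Phi$ at least halves along every edge. Since $\Phi(\emptyset,\emptyset)\le2r(d+1)^{2r}$, the depth is at most $L$ and the number of nodes is at most $M$, where

$$
L=\big\lceil\log_2\big(4r(d+1)^{2r}\big)\big\rceil=O(r\log d),\qquad M=2N^L=d^{O(r^2\log d)}. \tag{9}
$$

A *plan* is a subtree obtained by starting at the root and making one of two moves at each nonterminal node reached. It either *guesses*, keeping the child of a single guessing set, or *splits*, keeping the children of all splitting sets.

The sets $Y$ at the terminal nodes of a plan are disjoint, and we call them its *cells*. An observation in no cell is *discarded*. This happens only if it is not spanned, or if it reaches a split and its pattern contains no splitting set.

#### Features at a terminal node

Fix a terminal node $(A,Q,Y)$ and let $P=\bigoplus_{a\in A}\mathbb R^a$. An element $p=(p_a)_{a\in A}$ of $P$ proposes coefficients for each guessed certificate. The dimension of $P$ is at most

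$$
k=rL=O(r^2\log d).
$$

For $B\in\mathcal B$, define

$$
P_B=\big\{p\in P:\ \text{there is } c\in\mathbb R^B\text{ with } c-p_a\in K_{B\cup a}\text{ for all }a\in A\big\}. \tag{10}
$$

The conditions on $(p,c)$ are linear, so $P_B$ is a subspace. Fix a linear map $C_B:P\to\mathbb R^B$ such that $c=C_Bp$ satisfies the conditions in (10) whenever $p\in P_B$. To obtain one, choose a solution for each vector of a basis of $P_B$, and extend by zero on a complement.

Let $G\subseteq\mathcal B$ have at most $k$ members. Call $B$ *$G$-admissible* if $P_B\supseteq\bigcap_{B'\in G}P_{B'}$, where the empty intersection is $P$. Define the feature map

$$
\varphi_G(\tilde x)=C_B^\top x_B,\qquad B=\text{the first $G$-admissible set contained in } o, \tag{11}
$$

and put $\varphi_G(\tilde x)=0$ if there is no such set. Padding with zeros, we regard $\varphi_G$ as a map into $\mathbb R^k$. The number of choices of $G$ is at most

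$$
\Gamma=(N+1)^k=d^{O(r^3\log d)}. \tag{12}
$$

The tree and all its feature maps are computed from the landmarks by Gaussian elimination, in time $\mathrm{poly}(m,M,\Gamma)$.

**Theorem 1.** *For every $W\subseteq\mathbb R^d$ there is a plan, together with a family $G$ for each of its cells, such that:*

1. *no spanned observation whose pattern reveals $W$ is discarded;*
2. *for each cell $Y$ and each $w\in W$ there is $p\in\mathbb R^k$ such that*

$$
\langle p,\varphi_G(\tilde x)\rangle=\langle w,x\rangle \tag{13}
$$

*whenever $x\in E$, $\tilde x\in Y$ and $o$ reveals $W$.*

*Proof.* Let $\mathcal C$ be the family of certificates for $W$. At each nonterminal node, guess a member of $\mathcal C$ if one of them is a guessing set, and split otherwise. When the plan splits, every certificate is a splitting set, so no revealing pattern is discarded there. This proves the first claim.

Let $(A,Q,Y)$ be a terminal node of this plan. Then $A\subseteq\mathcal C$. Since $\dim P\le k$, there is $G\subseteq\mathcal C$ with at most $k$ members such that

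$$
\bigcap_{B\in G}P_B=\bigcap_{B\in\mathcal C}P_B .
$$

Indeed, we can add members one at a time for as long as the dimension of the intersection drops. Every certificate is then $G$-admissible.

Fix $w\in W$. For each $B\in\mathcal C$ choose $c_B\in\mathbb R^B$ with $c_B-w\in E^\perp$, and set $p=(c_a)_{a\in A}$. By (4),

$$
c_B-c_a\in K_{B\cup a}\qquad\text{for all } B\in\mathcal C,\ a\in A. \tag{14}
$$

Hence $p\in P_B$ for every $B\in\mathcal C$, and therefore for every $G$-admissible $B$.

Now let $x\in E$ and $\tilde x\in Y$, and suppose that $o$ contains a certificate $B^*$. Then $o$ contains a $G$-admissible set. Let $B$ be the first one, which need not be a certificate. Put $T=B\cup B^*$ and $v=C_Bp-c_{B^*}\in\mathbb R^T$. For every $a\in A$, equations (10), (14) and (4) give

$$
v=(C_Bp-c_a)-(c_{B^*}-c_a)\in K_{B\cup a}+K_{B^*\cup a}\subseteq K_{T\cup a}.
$$

Thus $v\in I_T(A)$. The node is terminal, so $v\in J_T(Q)$, that is, $v=\sum_{b\in Q}v_b$ with $v_b\in K_{T\cup b}$. Each set $T\cup b$ lies in $o$ and has at most $3r$ elements, and $\tilde x$ is spanned. By (5), $\langle v,x\rangle=0$. Therefore

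$$
\langle p,\varphi_G(\tilde x)\rangle=\langle C_Bp,x\rangle=\langle c_{B^*},x\rangle=\langle w,x\rangle. \qquad\square
$$

If $\dim E\le r$ and we take $W=\mathbb R^d$, the theorem and Lemma 1 say that on each cell the whole vector $x$ is a fixed linear function of $\varphi_G(\tilde x)$, for all examples that determine their completion.

### 3.2 Learning bound

Theorem 1 leaves a problem with complete data in dimension $k$ on each cell. The following facts about that problem are standard.

**Lemma 4.** *For any distribution of $(u,y)$ with $u\in\mathbb R^k$, a sample of size $n_0=O\big((k\log(1/\varepsilon)+\log(1/\delta))/\varepsilon^2\big)$ suffices to compute $\hat p$ such that, with probability at least $1-\delta$,*

$$
\mathbb E\,\ell(\langle\hat p,u\rangle,y)\le\mathbb E\,\ell(\langle p,u\rangle,y)+\varepsilon
$$

*(a) for all $p$, in time $n_0^{O(k)}$, for either kind of loss;*

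*(b) for all $p$ with $|\langle p,u\rangle|\le1$ almost surely, in time $\mathrm{poly}(n_0)$, for a convex loss.*

*Proof.* Homogeneous halfspaces have VC dimension $k$, and clipped linear functions have pseudo-dimension at most $k$. So with probability $1-\delta$, all empirical risks are within $\varepsilon/4$ of the true risks (Anthony and Bartlett, 1999). It remains to minimize the empirical risk to within $\varepsilon/2$.

For (a), enumerate the $n_0^{O(k)}$ faces of the arrangement of hyperplanes $\langle p,u_i\rangle=t$, for $t\in\{-1,0,1\}$. On each face the empirical zero-one risk is constant, and on its closure the empirical risk of a convex loss is convex. For (b), minimize over the single polyhedron $\{p:|\langle p,u_i\rangle|\le1\text{ for all }i\}$. Interpolating $\ell_0$ linearly on a grid of spacing $\varepsilon/4$ turns each convex problem into a linear program. □

The algorithm has three steps, each using a fresh sample.

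1. Draw $m=\lceil90r(d+1)^{3r}/\varepsilon\rceil$ landmarks. Build the tree and its feature maps.
2. Let $n_0$ be as in Lemma 4 with $\delta=1/(60M\Gamma)$, and draw $\lceil(M/\varepsilon)(2n_0+8\ln(60M))\rceil$ labeled examples. For each terminal node $(A,Q,Y)$ and each $G$, apply Lemma 4 with $u=\varphi_G(\tilde x)$ to the first $n_0$ examples in $Y$. This gives a *candidate* $\langle\hat p,\varphi_G(\cdot)\rangle$. If $Y$ receives fewer than $n_0$ examples, use $\hat p=0$.
3. Let $\mathcal H$ be the class of predictors that follow a plan, use one candidate on each cell, and predict $0$ on discarded observations. Draw $\lceil(M\ln\Gamma+\ln60)/(2\varepsilon^2)\rceil$ labeled examples and return a member of $\mathcal H$ with the least total loss on them.

Step 3 takes one pass up the tree. The value of a terminal node is the least total loss of a candidate on the examples in its set $Y$. At any other node, a guess costs the value of the chosen child. A split costs the sum of the values of the splitting children, plus the loss of predicting $0$ on the examples it discards. The value of the node is the least of these costs. This is exact because the children of a split receive disjoint sets of examples.

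**Theorem 2.** *For every distribution of $(x,o,y)$ and every $r$, one can compute from $d^{O(r^2\log d)}\mathrm{poly}(1/\varepsilon)$ incomplete examples a predictor $h$ with either of the following guarantees, each holding with probability at least $9/10$.*

*(a) For the zero-one loss or a convex loss, in time $(d^r/\varepsilon)^{O(r^2\log d)}$,*

$$
R(h)\le\inf_{w\in\mathbb R^d}\big[R_{\rm full}(w)+\eta(w)\big]+\varepsilon. \tag{15}
$$

*(b) For a convex loss, in time $d^{O(r^3\log d)}\mathrm{poly}(1/\varepsilon)$, we have $R(h)\le R_{\rm full}(w)+\varepsilon$ for every $w$ with $\eta(w)=0$ and $|\langle w,x\rangle|\le1$ almost surely.*

*The predictor can be evaluated within the same time bounds.*

*Proof.* Use the corresponding part of Lemma 4 in Step 2. The sample and time bounds follow from (9), (12) and $n_0=\mathrm{poly}(r,\log d,1/\varepsilon)$. Call a terminal node *heavy* if $\Pr[\tilde x\in Y]\ge\varepsilon/M$. Each of the following events fails with probability at most $1/30$.

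- The observations that are not spanned have probability at most $\varepsilon$. This follows from Lemma 2 and Markov's inequality.
- At every heavy node and for every $G$, the conclusion of Lemma 4 holds for the distribution conditioned on $Y$. By the Chernoff bound, a heavy node receives fewer than $n_0$ examples with probability at most $1/(60M)$. The first $n_0$ examples of an infinite sample that fall in $Y$ are independent draws from the conditional distribution. A union bound over nodes and families gives the claim.
- In Step 3, the empirical risk of every member of $\mathcal H$ is within $\varepsilon$ of its risk. This follows from Hoeffding's inequality, since each node offers at most $\Gamma$ choices and so $|\mathcal H|\le\Gamma^M$.

Assume that all three events hold, and fix $w$. Let $h_w\in\mathcal H$ use the plan and the families that Theorem 1 provides for $W=\{w\}$.

On a heavy cell, the conditional risk of $h_w$ exceeds that of the function $\langle p,\varphi_G\rangle$ in (13) by at most $\varepsilon$. In case (b), this function equals $\langle w,x\rangle$ almost surely on the cell, so it meets the boundedness condition of Lemma 4(b). In both cases, (13) bounds its loss on the cell by

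$$
\ell(\langle w,x\rangle,y)+\mathbf 1[\,o\text{ does not reveal }\{w\}\,].
$$

The same expression bounds the loss of $h_w$ on discarded spanned observations, since there the indicator equals one. The cells that are not heavy have total probability at most $\varepsilon$, as do the observations that are not spanned. Hence $R(h_w)\le R_{\rm full}(w)+\eta(w)+3\varepsilon$. The third event gives $R(h)\le R(h_w)+2\varepsilon$. Running the algorithm with $\varepsilon/5$ completes the proof. □

Repetition and validation raise the confidence in the usual way. Combining Theorem 2 with Lemma 1 answers the question of Section 1.

**Corollary 1.** *Suppose that the rank is at most $r$, and that $v\mapsto v_o$ is injective on $E$ with probability at least $1-\eta$. Then Theorem 2(a) gives $R(h)\le\inf_wR_{\rm full}(w)+\eta+\varepsilon$. If $\eta=0$ and $\|x\|\le1$, Theorem 2(b) gives $R(h)\le\min_{\|w\|\le1}R_{\rm full}(w)+\varepsilon$. In particular, this holds for all $\lambda$-regular distributions of rank at most $r$, at a cost independent of $\lambda$.*

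As an illustration, let the columns of $V\in\mathbb R^{d\times r}$ be an orthonormal basis of $E$, with coherence $\mu=\sqrt d\max_{i,j}|V_{ij}|$. Talwalkar and Rostamizadeh (2010), using a theorem of Candès and Romberg (2007), show that $l\ge r\mu^2\max(C_1\log r,\,C_2\log(3/\eta))$ uniformly random rows of $V$ have rank $r$ with probability at least $1-\eta$, where $C_1,C_2$ are constants. Corollary 1 therefore applies whenever each pattern contains $l$ random coordinates, even if an adversary who sees $x$ and $y$ adds others. By comparison, regularity forces $r\lambda^2\le\sum_{i\in o}\sum_jV_{ij}^2$, so $1/\lambda\ge\sqrt{d/|o|}/\mu$, which is large for sparse patterns.

## 4 Lower bounds

We now show that both the rank in the exponent and the superpolynomial cost at fixed rank are needed. Section 4.1 gives a general tool, Section 4.2 treats growing rank, and Section 4.3 treats rank two.

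### 4.1 Statistical queries and parities

A statistical query algorithm (Kearns, 1998) submits functions $g(\tilde x,y)\in[-1,1]$ and receives their expectations to within a tolerance $\tau$. If it makes $q$ queries, we call $q/\tau^2$ its *cost*. The next lemma is the argument of Blum *et al.* (1994).

**Lemma 5.** *Consider $F$ distributions in which $z$ is uniform on a Boolean cube, $\tilde x$ is the same function of $z$ in all of them, and the labels are $F$ distinct parities of $z$. Suppose that on each of them an algorithm returns, with probability at least $1/2$, a predictor with zero-one or hinge risk at most $(1-\gamma)/2$, where $\gamma>0$. Then its cost is at least $F/2-1/\gamma^2$.*

*Proof.* Write a query as $g_0(z)+yg_1(z)$ with $|g_1|\le1$. Answer $\mathbb E g_0$ whenever this is within the tolerance, and answer truthfully otherwise. Fix the algorithm's random bits and consider the run in which all answers are $\mathbb E g_0$. By Parseval's identity, each query makes at most $1/\tau^2$ parities depart from this run. The sign or clipped value of the run's output has correlation at least $\gamma$ with at most $1/\gamma^2$ parities. So the algorithm succeeds on at most $q/\tau^2+1/\gamma^2$ of the distributions. Now average over the random bits. □

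### 4.2 Dependence on rank and regularity

The first construction lets the pattern select linear equations, in the manner of a span program (Karchmer and Wigderson, 1993).

**Theorem 3.** *Let $d$ be even and sufficiently large, let $1\le s\le\sqrt d$ be an integer, and let $0<\beta\le1/2$. Consider statistical query algorithms that, on all $(\beta/5)$-regular distributions of rank $s+1$, come within $(1-\beta)^s/12$ of $\min_{\|w\|\le1}R_{\rm full}(w)$ in hinge or zero-one risk, with probability at least $1/2$. Every such algorithm has cost at least $d^{s/3}$.*

*Proof.* Write $d=2n+2$ and $\rho=1-\beta$. Index the coordinates by $0$, $*$ and the pairs $(j,\sigma)\in[n]\times\{\pm1\}$. For a hidden set $\{j_1<\dots<j_s\}\subseteq[n]$ and $u=(u_0,\dots,u_s)$, define $X(u)\in\mathbb R^d$ by

$$
X_0=u_0/\sqrt\beta,\qquad X_*=u_s/\sqrt\beta,\qquad X_{(j_t,\sigma)}=u_t-\sigma\rho\,u_{t-1}\quad(1\le t\le s), \tag{16}
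$$

with all other entries zero. Then

$$
\|X(u)\|^2\le(u_0^2+u_s^2)/\beta+4\|u\|^2. \tag{17}
$$

Draw $z$ uniformly from $\{\pm1\}^n$, and set

$$
u_t=\rho^tz_{j_1}\cdots z_{j_t},\qquad x=\tfrac{\sqrt\beta}{3}X(u),\qquad o=\{0\}\cup\{(j,z_j):j\in[n]\},\qquad y=z_{j_1}\cdots z_{j_s}.
$$

Since $\sum_t\rho^{2t}\le1/\beta$, inequality (17) gives $\|x\|\le1$. These vectors $u$ span $\mathbb R^{s+1}$ and $X$ is injective, so $E$ is the range of $X$ and has dimension $s+1$.

To check regularity, take any $u$ with $\|X(u)_o\|=1$, and let $\delta_t=u_t-z_{j_t}\rho\,u_{t-1}$. Then $u_0^2/\beta+\|\delta\|^2=1$ and

$$
|u_t|\le\rho^t|u_0|+\sum_{i=1}^{t}\rho^{t-i}|\delta_i|.
$$

Young's inequality gives $\|u\|\le1+1/\beta\le2/\beta$, and the Cauchy–Schwarz inequality gives $|u_s|\le2/\sqrt\beta$. By (17), $\|X(u)\|^2\le1+20/\beta^2\le25/\beta^2$, as required.

In every example $x_o=e_0/3$, so $\tilde x$ is a function of $z$ that does not depend on the hidden set. The vector $w=e_*$ satisfies $y\langle w,x\rangle=\rho^s/3$, so a successful predictor has risk at most $(1-\rho^s/6)/2$. By Lemma 5 the cost is at least

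$$
\tfrac12\tbinom ns-36\cdot4^s\ \ge\ \tfrac12\big(\sqrt d/3\big)^s-36\cdot4^s\ \ge\ d^{s/3}. \qquad\square
$$

Taking $\beta=1/s$ with $s\ge2$ gives cost $d^{\Omega(r)}$ at the constant accuracy $\varepsilon=1/48$. Taking $\beta=5\lambda$ and $s=\lfloor\ln(1/(12\varepsilon))/(10\lambda)\rfloor$, when these are in range, gives cost $d^{\Omega(\log(1/\varepsilon)/\lambda)}$. So when the rank is unrestricted, statistical query algorithms cannot avoid the exponential dependence on $1/\lambda$ found in Hazan *et al.* (2015).

The construction also constrains general algorithms. Flipping each label with probability $1/4$ only halves the advantage of $w$, and the examples can then be generated from noisy examples of an $s$-sparse parity. A predictor correlated with that parity identifies it by the algorithm of Goldreich and Levin (1989). Hence a learner with running time $d^{o(r)}$ at every constant accuracy would learn noisy $s$-sparse parities in time $n^{o(s)}$. The best known exponents are linear in $s$ (see Valiant, 2015).

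### 4.3 Rank two

The second construction has the form (1). Its label is a parity that correlates weakly with the best predictor, a device used for halfspaces by Kalai *et al.* (2008).

**Theorem 4.** *For infinitely many $d$ the following holds. Consider statistical query algorithms that, on all $1/(6\sqrt d)$-regular distributions of rank two, come within $1/d$ of $\min_{\|w\|\le1}R_{\rm full}(w)$ in hinge or zero-one risk, with probability at least $1/2$. Every such algorithm has cost $d^{\Omega(\sqrt{\log d})}$.*

*Proof.* Let $s$ be a large integer, and let $z=(z_{ab})_{a,b\in[s]}$ consist of independent uniform vectors in $\mathbb F_2^s$. The hidden parameters are nonzero vectors $\xi_{ab}\in\mathbb F_2^s$. The bits $t_{ab}=\xi_{ab}\cdot z_{ab}$ are independent and uniform, and we regard them as integers in $\{0,1\}$. Put

$$
f(z)=1-2\prod_{a}\Big(1-\prod_b t_{ab}\Big),\qquad y=(-1)^{\sum_{a,b}t_{ab}}. \tag{18}
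$$

Thus $f=1$ if some row of $(t_{ab})$ consists of ones, and $f=-1$ otherwise. For each row $a$,

$$
\mathbb E\Big[\Big(1-\prod_bt_{ab}\Big)(-1)^{\sum_bt_{ab}}\Big]=-(-1/2)^s .
$$

The rows are independent and $\mathbb Ey=0$, so $|\mathbb E[fy]|=2^{1-s^2}$.

A *rule* is an $s$-tuple of equations, each of the form $\zeta\cdot z_{ab}=c$ with $a,b\in[s]$, $\zeta\in\mathbb F_2^s$ and $c\in\mathbb F_2$. The coordinates are $0$, $*$ and the rules, so

$$
d=(s^22^{s+1})^s+2=2^{\Theta(s^2)}.
$$

The pattern $o$ consists of $0$ and all rules that $z$ satisfies.

Let $\mathcal P$ be the set of satisfiable rules that force $f=1$, and $\mathcal N$ the set of those that force $f=-1$. If $f(z)=1$, then $o$ misses $\mathcal N$ and meets $\mathcal P$, through a rule stating that one row consists of ones. If $f(z)=-1$, then $o$ misses $\mathcal P$ and meets $\mathcal N$, through a rule that names a zero in every row. Define

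$$
x^+=\tfrac12\big(e_0+e_*+d^{-1/2}1_{\mathcal N}\big),\qquad x^-=\tfrac12\big(e_0-e_*+d^{-1/2}1_{\mathcal P}\big), \tag{19}
$$

and let $x$ be $x^+$ or $x^-$ according to the sign of $f(z)$. The rank is two and $\|x\|\le1$. Moreover $x_o=e_0/2$ always, so $\tilde x$ is a function of $z$ that does not depend on the hidden parameters.

To check regularity, let $v=\alpha x^++\alpha'x^-$, and suppose by symmetry that $f(z)=1$. The observed entries of $v$ include $(\alpha+\alpha')/2$ and $\alpha'/(2\sqrt d)$. Hence

$$
\|v\|\le|\alpha|+|\alpha'|\le(2+4\sqrt d)\|v_o\|\le6\sqrt d\,\|v_o\|.
$$

Since $\langle e_*,x\rangle=f/2$, one of $w=\pm e_*$ has risk at most $\frac12-2^{-s^2-1}$ under either loss. Also $1/d\le2^{-s^2-2}$. Lemma 5 therefore applies with $\gamma=2^{-s^2-1}$ and $F=(2^s-1)^{s^2}$. The cost is at least

$$
2^{s^3-s^2-1}-4^{s^2+1}=d^{\Omega(\sqrt{\log d})}. \qquad\square
$$

The label in (18) is a parity on $n=s^3$ bits, and a uniformly random parity has all blocks $\xi_{ab}$ nonzero with probability $1-o(1)$. Adding label noise as in Section 4.2, any learner for rank two with running time $\mathrm{poly}(d,1/\lambda,1/\varepsilon)$ would learn noisy parities in time $2^{O(n^{2/3})}$. The best known time is $2^{O(n/\log n)}$ (Blum *et al.*, 2003).

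## 5 Conclusion and future work

We have shown that low rank alone allows agnostic learning from incomplete examples, whatever the mechanism that removes entries. The cost is quasi-polynomial for polylogarithmic rank and does not depend on conditioning. Our lower bounds, which are unconditional for statistical queries and otherwise rest on the hardness of noisy parities, show that the rank must appear in the exponent and that polynomial time fails at rank two.

The exponents do not yet match. The dependence on the rank lies between $r$ and $r^3$. At fixed rank and accuracy $1/d$, the exponent of $d$ lies between $\sqrt{\log d}$ and $\log d$. Our algorithm also uses quasi-polynomially many examples, and we do not know whether polynomially many suffice at the same running time. Finally, labels and patterns may be arbitrary, but the linear relations among the features must hold exactly. Extending Theorem 1 to data that are only close to a subspace remains open.
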